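# The Exact Signal Power of Almost Sure Prescribed Performance on SO(3) over a White-Noise Channel with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper determines the signal power needed to keep an attitude estimation error inside a prescribed funnel with probability one when both the gyroscope and the aiding signal are noisy. The aiding signal may be any causal function of the true attitude and the past channel outputs, and unit white noise is added to it. For isotropic gyroscope noise of intensity $\sigma^2$ and no bias, an error angle of at most $\rho<\pi$ can be maintained if and only if the mean signal power is at least $\sigma^2(4\pi^2/\rho^2-1)$. An explicit error transformation and a complementary filter attain this value. Below it, the optimal exponential decay rate of the survival probability is found in closed form under a pathwise energy budget. For any smooth loss, the least sum of mean power and mean loss equals the lowest eigenvalue of a Schrödinger operator. For smooth nonincreasing log-convex funnels, including the usual exponential ones, the least energy from a uniformly distributed initial attitude is found up to a universal additive constant. The funnel estimator also tolerates any unknown time-varying covariance bounded by $\sigma^2\mathbf I_3$, and an unknown constant bias at arbitrarily small extra power.

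**Index Terms**—Attitude estimation, prescribed performance, SO(3), stochastic differential equations, Gaussian channel with feedback, zero-delay coding.

## I. Introduction

A vehicle can plan a maneuver safely only if it knows how wrong its attitude estimate may be. Nonlinear complementary filters [1] give convergent estimates but no user-specified envelope for the error. The prescribed performance method [2] supplies one by passing the error through a transformation that diverges at the boundary of a shrinking funnel. Hashim [3] applied this method to attitude estimation with an unknown gyroscope bias and Brownian gyroscope noise of unknown covariance. His goal was a guaranteed envelope with noisy sensors, but the analysis takes the aiding measurements to be exact.

That assumption cannot simply be dropped. If white noise is added to a bounded measurement, no estimator keeps any nontrivial funnel almost surely (Proposition 1). The transformation in [3] suggests an alternative: apply it *before* the noise enters. This models a null-seeking sensor with a shaped response and readout noise, or an attitude reference that sends corrections over a noisy link. The questions are then whether finite power suffices, how much is needed, and which transformation is best.

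Earlier work covers neighboring problems. Funnel control has been studied on manifolds [4] and for the mean of a Langevin process [5]. Filters maximizing the time to loss of lock have been studied for fixed sensors [6]. With an exactly observed state, the cheapest control confining a Brownian motion is given by a principal eigenfunction [7], [8]. Over a white Gaussian channel with feedback, optimal causal transmission is known for scalar Gauss–Markov signals with quadratic loss [9, Ch. 16]. More general linear systems are covered by rate–cost bounds [10]. Over discrete channels, almost surely bounded error under disturbances is governed by zero-error capacity [11]. Over the Gaussian feedback channel, finitely many bits can be sent without error at finite mean energy [12]. To the author's knowledge, no exact power threshold was known for a diffusing state under a hard error constraint.

All results below concern a white-noise channel with noiseless feedback. The optimality statements concern isotropic gyroscope noise without bias and compare against all causal sensors and estimators. No small-noise limit is taken. The contributions are as follows.

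**1)** The trade-off between power and any smooth loss is solved exactly. The optimal sensor is a static function of the error, and the optimal estimator has constant gain (Theorem 1).

**2)** The exact power threshold for almost sure steady-state performance is obtained. For smooth nonincreasing log-convex funnels, the energy including the transient is obtained up to a universal additive constant. The design also handles the unknown gyroscope bias and bounded covariance of [3] (Theorem 2 and Corollary 1).

**3)** Below the threshold, the best survival exponent under a pathwise energy budget is computed exactly (Theorem 3).

Several ingredients are classical. Energy bounds mutual information [13], a filter loses information at a rate given by Fisher information [14], and a squared Dirichlet eigenfunction minimizes Fisher information under a support constraint [15]. The proofs also borrow the comparison of forward and backward entropies [16], the change-of-measure approach to strong converses [17], and the quadratic correction for moving boundaries [18]. The main new observation is that one causal scheme meets the resulting lower bound with equality for every loss. It is an instance of source–channel matching in the sense of [19].

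Section II collects notation and standard facts. Section III formulates the problem and states the information inequality. Section IV presents the estimators and proves their optimality. Section V gives numerical values, and Section VI concludes.

## II. Notations and Preliminaries

Let $[x]_\times y=x\times y$. For $A\in\mathbb{SO}(3)$, let $\theta(A)\in[0,\pi]$ be the rotation angle. The normalized distance used in [3] is
$$\|A\|_I=\tfrac14\operatorname{Tr}\{\mathbf I_3-A\}=\sin^2(\theta/2).$$
The distance $\theta(AB^\top)$ is bi-invariant, and the Haar probability measure $m$ satisfies
$$m\{\theta\le\rho\}=\frac{\rho-\sin\rho}{\pi}\le\frac{\rho^3}{6\pi}.\tag{1}$$
The gradient and the symmetric Hessian are defined by
$$f(e^{s[y]_\times}A)=f(A)+s\,y^\top\nabla f+\tfrac12s^2y^\top\nabla^2f\,y+O(s^3),$$
and $\Delta=\operatorname{Tr}\nabla^2$. The same definitions apply on the unit quaternions, where $\theta=2\arccos q_0$ ranges over $[0,2\pi]$. If $f$ depends only on $\theta$, then $\nabla f=f'\mathbf n$, where $\mathbf n$ is the rotation axis. Its Hessian has eigenvalues $f''$ and, twice, $\frac12\cot(\theta/2)f'$.

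Fix $\sigma>0$ and write $\operatorname{sinc}x=\sin x/x$. For $0\le\theta<\rho<2\pi$, define
$$w_\rho(\theta)=-2\ln\frac{\operatorname{sinc}(\pi\theta/\rho)}{\operatorname{sinc}(\theta/2)},\qquad
\lambda_\rho=\frac{\pi^2}{\rho^2}-\frac14,\qquad P_*(\rho)=4\sigma^2\lambda_\rho.\tag{2}$$
The function $-\ln\operatorname{sinc}x$ is a power series in $x^2$ with positive coefficients and no constant term. Hence $w=w_\rho$ is smooth on $\{\theta<\rho\}$ and satisfies $w,w',w''\ge0$. It diverges as $\theta\uparrow\rho$.

The identity $\Delta\big(F/\sin(\theta/2)\big)=(F''+F/4)/\sin(\theta/2)$ gives $\Delta e^{-w/2}=-\lambda_\rho e^{-w/2}$. Thus, for $\rho<\pi$, $\lambda_\rho$ is the principal Dirichlet eigenvalue of the ball $\{\theta<\rho\}$. Differentiation also gives
$$\Delta w=2\lambda_\rho+\tfrac12w'^2,\qquad -\rho\,\partial_\rho w=\theta w'+\chi,\qquad \chi:=2-\theta\cot(\theta/2).\tag{3}$$
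By the same power series, $\chi/\theta^2$ is positive and increasing. Evaluating it at $3\pi/2$ shows that $0\le\chi\le\theta^2/3$ on $[0,3\pi/2]$.

For a smooth loss $L:\mathbb{SO}(3)\to\mathbb R$, let
$$\Lambda(L)=\min_{\int\psi^2dm=1}\int\big(4\sigma^2\|\nabla\psi\|^2+L\psi^2\big)\,dm.$$
This is the lowest eigenvalue of $-4\sigma^2\Delta+L$. Its normalized eigenfunction $\psi_L$ is smooth and positive, and $\phi_L=-2\ln\psi_L$ satisfies
$$\sigma^2\big(2\Delta\phi_L-\|\nabla\phi_L\|^2\big)=\Lambda(L)-L.\tag{4}$$
If $L\ge0$ vanishes exactly on $\{\theta\le\rho\}$ with $\rho<\pi$, then
$$\lim_{n\to\infty}\Lambda(nL)=P_*(\rho).\tag{5}$$
Indeed, the Dirichlet eigenfunction gives $\Lambda(nL)\le P_*(\rho)$. A subsequence of the minimizers therefore converges weakly in $H^1$ and strongly in $L^2$. The limit vanishes outside the ball, so it belongs to $H^1_0$ of the ball. Lower semicontinuity gives the reverse inequality.

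Relative entropy is denoted by $\mathrm{KL}$, mutual information by $I$, and Wiener measure by $\mathbb W$. Besides the chain rule, convexity and data processing, three standard facts are used.

- **(E1)** $\mathrm{KL}(\nu\|\nu')\ge\int h\,d\nu-\ln\int e^h\,d\nu'$.
- **(E2)** If $Z-\int z\,dt$ is an $\mathcal F_t$-Brownian motion, then the conditional law given $\mathcal F_t$ of the increment path of $Z$ on $[t,t']$ has mean relative entropy at most $\frac12\mathbb E\int_t^{t'}\|z\|^2$ with respect to $\mathbb W$ [16], [20].
- **(E3)** If $Z$ is a Brownian motion under $\mathbb P$ and $\mathrm{KL}(\mathbb P'\|\mathbb P)<\infty$, then $Z-\int z\,dt$ is a Brownian motion under $\mathbb P'$ for some progressively measurable $z$ with $\frac12\mathbb E'\int\|z\|^2\le\mathrm{KL}(\mathbb P'\|\mathbb P)$ [21].

## III. Problem Formulation with Prescribed Performance

### A. Measurements and Attitude Kinematics in Stochastic Sense

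Let $(\beta,V)$ be a standard $\mathcal F_t$-Brownian motion in $\mathbb R^3\times\mathbb R^d$. The gyroscope reading $\Omega_m$ is treated as a given, deterministic, locally bounded input. The attitude obeys
$$dR=R\big[(\Omega_m-b)\,dt-\circ\,dN\big]_\times,\qquad N_t=\int_0^t\mathcal Q\,d\beta,\qquad \mathcal Q\mathcal Q^\top\preceq\sigma^2\mathbf I_3.\tag{6}$$
Here $\circ$ denotes Stratonovich integration. The bias $b$ is constant, $\mathcal Q$ is progressively measurable, and $R_0$ is $\mathcal F_0$-measurable. The **nominal model** is the case $b=0$, $\mathcal Q=\sigma\mathbf I_3$.

The estimator receives
$$dY=S\,dt+dV,\qquad Y_0=0.\tag{7}$$
Let $\mathcal Y_t$ be the completed filtration generated by $Y$.

**Definition 1.** A *scheme* consists of a channel dimension $d$, a progressively measurable signal $S$ with locally square-integrable paths, and a càdlàg $\mathcal Y_t$-adapted estimate $\hat R\in\mathbb{SO}(3)$. Its *mean power* is $\limsup_{T\to\infty}T^{-1}\mathbb E\int_0^T\|S\|^2dt$.

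The signal may thus depend on the whole past of $R$ and $Y$. Set $\tilde R=\hat RR^\top$ and $\theta_t=\theta(\tilde R_t)$. The error $R^\top\hat R$ used in [3] has the same angle.

Vector measurements in white noise are the special case in which $S$ stacks scaled copies of the vectors $R^\top v_i$. Such a signal is bounded, and the following applies.

**Proposition 1.** *In the nominal model, let $t>0$ and suppose that $\int_0^t\|S\|^2$ is bounded by a constant. Then $\mathbb P\{\theta_t>\rho\}>0$ for every $\rho<\pi$.*

**Proof.** By Girsanov's theorem, $(\beta,Y)$ is a standard $\mathcal F_t$-Brownian motion up to time $t$ under an equivalent measure. Under that measure, $R_t$ is independent of $\hat R_t$ and has a positive density. ∎

### B. Information Balance with Prescribed Performance

**Assumption 1.** The funnel $\rho:[t_0,\infty)\to(0,\pi]$, where $t_0>0$, is continuous. On $(t_0,\infty)$ it is $\mathcal C^2$ and smaller than $\pi$, and $g=-\dot\rho/\rho$ is nonnegative and nonincreasing.

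A scheme *keeps the funnel* on an interval if, with probability one, $\theta_t\le\rho(t)$ throughout that interval.

**Remark 1.** The performance function of [2], [3] is
$$\xi(t)=(\xi_0-\xi_\infty)e^{-\ell t}+\xi_\infty,\qquad \ell>0.$$
For $\xi_0>1>\xi_\infty\ge0$, the requirement $\|\tilde R\|_I\le\xi$ is void until the time $t_0$ at which $\xi=1$. Afterwards it reads $\theta\le\rho=2\arcsin\sqrt\xi$. This $\rho$ is a sum of positive powers of the log-convex function $\xi$ with positive coefficients. It is therefore log-convex and satisfies Assumption 1.

All lower bounds follow from the next lemma. The auxiliary measure $\mathbb P'$ is needed only for Theorem 3.

**Lemma 1.** *Consider a scheme in the nominal model on $[0,T]$. Let $\mathbb P'\ll\mathbb P$ be a probability under which $(\beta-\int u\,dt,\;Y-\int s\,dt)$ is a standard $\mathcal F_t$-Brownian motion, where $u,s$ are progressively measurable and $\mathbb E'\int_0^T(\|u\|^2+\|s\|^2)<\infty$. Define*
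$$\mathcal D_t=\mathbb E'\,\mathrm{KL}\big(\mathrm{Law}'(\tilde R_t\mid\mathcal Y_t)\,\big\|\,m\big)\ge0.$$
*For $t>0$,*
$$2\mathcal D_t\le C_t+\mathbb E'\int_0^t\big(\|s\|^2+\|u\|^2\big),\tag{8}$$
*where $C_t<\infty$ depends only on $\sigma^2t$. It can be replaced by zero if $R_0$ is uniform under $\mathbb P'$. If $0\le t<t'\le T$ and $\mathcal D_t<\infty$, then for every smooth $L$ and every $c\in(0,1)$,*
$$\mathbb E'\int_t^{t'}\Big(\|s\|^2+\frac{\|u\|^2}{c}\Big)\ge2(\mathcal D_{t'}-\mathcal D_t)+(1-c)\,\mathbb E'\int_t^{t'}\big(\Lambda(L)-L(\tilde R)\big).\tag{9}$$

**Proof.** See Appendix A.

Suppose that $\theta\le\rho<\pi$ on $[t,t']$ with $\mathbb P'$-probability one, for a constant $\rho$. Then (5) and (9) give
$$\mathbb E'\int_t^{t'}\Big(\|s\|^2+\frac{\|u\|^2}{c}\Big)\ge2(\mathcal D_{t'}-\mathcal D_t)+(1-c)P_*(\rho)(t'-t).\tag{10}$$
When $\mathbb P'=\mathbb P$, one has $u=0$ and $s=S$, and one may let $c\downarrow0$ in (9) and (10).

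## IV. Nonlinear Stochastic Estimators on SO(3) with Minimal Signal Power

All designs use $d=3$, a deterministic $\hat R_0$, and the structure
$$\begin{aligned}
S&=k\,\nabla\phi(t,\tilde R),\\
d\hat R&=\hat R[\Omega_m-\hat b]_\times dt-k\,[\circ\,dY]_\times\hat R,\\
d\hat b&=(\gamma/k)\,\hat R^\top dY,\qquad \hat b_0=0.
\end{aligned}\tag{11}$$
Here $k(t)>0$ is deterministic, $\gamma\ge0$ is constant, and the last equation is in the Itô sense. The estimator uses only $Y$ and $\Omega_m$.

Let $\tilde b=b-\hat b$ and $\Sigma=\hat R\mathcal Q\mathcal Q^\top\hat R^\top\preceq\sigma^2\mathbf I_3$. Since $\hat Re^{[y]_\times}R^\top=e^{[\hat Ry]_\times}\tilde R$, and $N$ and $Y$ have no cross-variation, Itô's formula gives
$$df(\tilde R)=\nabla f^\top\big(\hat R\tilde b\,dt+\hat R\mathcal Q\,d\beta-k\,dY\big)+\tfrac12\operatorname{Tr}\big\{(\Sigma+k^2\mathbf I_3)\nabla^2f\big\}dt.\tag{12}$$

**Remark 2.** For $f=\|\cdot\|_I$, the gyroscope noise contributes $\frac14\operatorname{Tr}\Sigma$ to the drift at $\tilde R=\mathbf I_3$. This term is absent from the scalar reduction in [3]. No theorem of [3] is used here.

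### A. Optimal Estimator for an Arbitrary Smooth Loss

In (11), choose
$$\phi=\phi_L,\qquad k=\sigma,\qquad\gamma=0.\tag{13}$$

**Theorem 1.** *Consider the nominal model, any law of $R_0$, and any smooth loss $L$. Every scheme satisfies*
$$\liminf_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(\|S\|^2+L(\tilde R)\big)dt\ge\Lambda(L).$$
*For the scheme (11), (13), the limit exists and equals $\Lambda(L)$. If $\tilde R_0$ has density $\psi_L^2$, then under this scheme the conditional density of $\tilde R_t$ given $\mathcal Y_t$ is $\psi_L^2$ for every $t$.*

The optimal gain is therefore the same for all losses, and only the sensor response changes. The last assertion says that, for this prior, the complementary filter propagates the exact Bayesian posterior.

**Proof.** For the lower bound, one may assume finite expected energy on bounded intervals. Add (8) at $t=1$ to (9) on $[1,T]$, with $\mathbb P'=\mathbb P$ and $c\downarrow0$. This gives
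$$\mathbb E\int_0^T\|S\|^2+\mathbb E\int_1^TL(\tilde R)\ge\Lambda(L)(T-1)-C_1.$$

Under (13), equation (12) shows that $\tilde R$ is a diffusion with generator $\sigma^2(\Delta-\nabla\phi_L^\top\nabla)$. By (4), the drift of $2\phi_L(\tilde R)$ is $\Lambda(L)-L-\|S\|^2$. Hence
$$\mathbb E\int_0^T\big(\|S\|^2+L(\tilde R)\big)dt=\Lambda(L)T+2\,\mathbb E\big[\phi_L(\tilde R_0)-\phi_L(\tilde R_T)\big].\tag{14}$$
Since $\phi_L$ is bounded, the lower bound is attained.

The density $e^{-\phi_L}=\psi_L^2$ is invariant for this generator. If it is the initial density, the last term of (14) vanishes, and (9) on $[0,T]$ yields $\mathcal D_T\le\mathcal D_0$. The chain rule gives $\mathcal D_T=\mathcal D_0+I(\tilde R_T;\mathcal Y_T)$. Therefore $\tilde R_T$ is independent of $\mathcal Y_T$. ∎

### B. Estimator with Prescribed Transient and Steady-State Performance

Let Assumption 1 hold and fix $T>t_0$. Let $t_*$ be the supremum of the times $t>t_0$ with $g\rho^2\ge\sigma^2$, and set $t_*=t_0$ if there are none. It is finite because $g\rho^2$ is nonincreasing and integrable. Put
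$$t_1=\min(T,t_*),\qquad\rho_1=\rho(t_1),\qquad r=3\pi/2,$$
and choose a small $\delta\in(0,t_0)$.

Until time $t_0-\delta$, send nothing and integrate the gyroscope. At that time, lift $\tilde R$ to a unit quaternion with angle at most $\pi$, and follow the lift continuously. In this design, $\theta$ denotes the lifted angle, which is at least the true one. Use (11) with
$$\phi(t,\theta)=w_{\rho(t)}(\theta)+\tfrac12a(t)\theta^2\tag{15}$$
and the following schedule.

*Acquisition, $t_0-\delta\le t\le t_1$.* On $[t_0-\delta,t_0]$, increase $a$ linearly from $r^{-2}$ to $1/(\rho(t_0)\rho_1)$. On $[t_0,t_1]$, let $a=1/(\rho\rho_1)$. Extend $\rho$, and with it $g$, to the whole stage, and choose the gain, by
$$\rho=\min\Big(r,\frac1{a\rho_1}\Big),\qquad k^2=\sigma^2+\frac{\dot a}{a^2}+\frac{2\epsilon}{a},\qquad \epsilon:=\tfrac12\sigma^2\mathbf 1_{\{t<t_0\}}.\tag{16}$$

*Tracking, $t>t_1$.* Use
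$$k=\sigma,\qquad a=g/\sigma^2.\tag{17}$$

**Theorem 2.** *Let Assumption 1 hold and define*
$$E_*(T)=\sigma^2\int_{t_0}^T\Big(\frac{4\pi^2}{\rho(t)^2}-1\Big)dt+6\ln\frac1{\rho(T)}.$$

*(i) In the nominal model with uniform $R_0$, every scheme that keeps the funnel on $[t_0,T]$ satisfies*
$$\mathbb E\int_0^T\|S\|^2dt\ge E_*(T)+5.$$
*For any other law of $R_0$, the same bound holds after subtracting $C_{t_0}$.*

*(ii) For sufficiently small $\delta$ and any $\gamma>0$, the scheme (11), (15)–(17) keeps the funnel on $[t_0,T]$ for every $R_0$, $\Omega_m$, $b$ and $\mathcal Q$ allowed in (6), and*
$$\mathbb E\int_0^T\|S\|^2dt\le E_*(T)+65+\frac{\|b\|^2}{\gamma}+\frac{3\gamma T}{\sigma^2}.\tag{18}$$
*If $b=0$, one may take $\gamma=0$ and omit the last two terms. The scheme is the same for all $T\ge t_*$, and that scheme keeps the funnel on $[t_0,\infty)$.*

The integral in $E_*$ pays for information destroyed by gyroscope noise. The logarithm pays for locating the attitude. The constants 5 and 65 do not depend on the noise level, the horizon or the funnel.

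**Proof of (i).** Assume the expected energy is finite, and partition $[t_0,T]$. On the first piece, use (9) with $L=0$. On each other piece, use (10) with the value of $\rho$ at its left endpoint. Let $c\downarrow0$, add (8) at $t_0$, and refine the partition. The result is
$$\mathbb E\int_0^T\|S\|^2\ge\int_{t_0}^TP_*(\rho)\,dt+2\mathcal D_T-C_{t_0}.$$
The conditional law of $\tilde R_T$ is supported in $\{\theta\le\rho(T)\}$. By (1),
$$2\mathcal D_T\ge6\ln(1/\rho(T))+2\ln(6\pi).$$
Finally, $2\ln(6\pi)>5$, and $C_{t_0}$ may be replaced by zero for uniform $R_0$.

**Proof of (ii).** At almost every time in both stages,
$$k\ge\sigma,\qquad k^2a\ge g+\epsilon,\qquad k^2a^2\ge\dot a+2\epsilon a.\tag{19}$$
During acquisition, this follows from (16) and $0\le g\le\dot a/a$. During tracking, it follows from $\dot g\le0$ and $\epsilon=0$. If $t_1<T$, then
$$a(t_1+)=g(t_1+)/\sigma^2\le\rho_1^{-2}=a(t_1),$$
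so $\phi$ can only jump downward at $t_1$.

The coefficients are smooth in the state on $\{\theta<\rho(t)\}$, the function $a$ is bounded, and $k^2$ is integrable. Hence the closed loop has a unique solution until
$$U=\phi+\frac{\|\tilde b\|^2}{2\gamma}\ge0$$
becomes infinite.

For $\theta\le\pi$, the Hessian of $\phi$ is positive semidefinite, so $\operatorname{Tr}\{\Sigma\nabla^2\phi\}\le\sigma^2\Delta\phi$. The range $\pi<\theta<r$ occurs only before $t_0$. There $-1\le\cot(\theta/2)<0$, and
$$\operatorname{Tr}\{\Sigma\nabla^2\phi\}\le\sigma^2\phi''\le\sigma^2(\Delta\phi+\phi').$$
In both cases, $\frac12\operatorname{Tr}\{\Sigma\nabla^2\phi\}\le\frac12\sigma^2\Delta\phi+\epsilon\theta\phi'$.

The drift of $\|\tilde b\|^2/(2\gamma)$ is $-\nabla\phi^\top\hat R\tilde b+3\gamma/(2k^2)$. Its first term cancels the bias term in (12). Thus the drift of $U$, plus $\frac12\|S\|^2$, is at most $\mathcal H+3\gamma/(2\sigma^2)$, where
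$$\mathcal H=\partial_t\phi+\epsilon\theta\phi'+\tfrac12(\sigma^2+k^2)\Delta\phi-\tfrac12k^2\phi'^2.$$
Substituting (3) and $\Delta(\theta^2/2)=3-\chi$ gives
$$\begin{aligned}
\mathcal H={}&(\sigma^2+k^2)\big(\lambda_\rho+\tfrac32a\big)+\big(g-\tfrac12(\sigma^2+k^2)a\big)\chi-\tfrac14(k^2-\sigma^2)w'^2\\
&-(k^2a-g-\epsilon)\theta w'-\tfrac12(k^2a^2-\dot a-2\epsilon a)\theta^2.
\end{aligned}$$
By (19) and the bound on $\chi$,
$$2\mathcal H\le(\sigma^2+k^2)(2\lambda_\rho+3a)+\tfrac23g\rho^2.$$

At time $t_0-\delta$, one has $2\phi\le2w_r(\pi)+4/9<2.2$. Also $\int g\rho^2dt\le r^2/2$. Let $\tau_n$ be the first time at which $U\ge n$. Then
$$\begin{aligned}
\mathbb E\Big[2U_{T\wedge\tau_n}+\int_0^{T\wedge\tau_n}\|S\|^2\Big]\le{}&2.2+\frac{r^2}3+\frac{\|b\|^2}\gamma+\frac{3\gamma T}{\sigma^2}\\
&+\int_{t_0-\delta}^T(\sigma^2+k^2)(2\lambda_\rho+3a)\,dt.
\end{aligned}\tag{20}$$
The right side is finite and independent of $n$. Hence $\mathbb P\{\tau_n\le T\}=O(1/n)$, and the funnel is kept. By monotone convergence, the right side also bounds the expected energy.

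It remains to evaluate the last integral. Tracking contributes
$$\int_{t_1}^TP_*(\rho)\,dt+6\ln\frac{\rho_1}{\rho(T)}.$$
During acquisition, $\lambda_\rho\le\pi^2(r^{-2}+a^2\rho_1^2)$. The term $\dot a/a^2$ of $k^2$ therefore contributes
$$\int_{r^{-2}}^{\rho_1^{-2}}(2\lambda_\rho+3a)\frac{da}{a^2}\le4\pi^2+6\ln\frac r{\rho_1}.$$
The remaining terms contribute $O(\delta)$ before $t_0$, and $\int_{t_0}^{t_1}(P_*(\rho)+6\sigma^2a)\,dt$ afterwards. On $(t_0,t_1)$ one has $\sigma^2\le g(t_1)\rho_1^2\le g\rho_1^2$. Hence
$$\sigma^2a\le\frac{g\rho_1}{\rho}=\frac{d}{dt}\frac{\rho_1}{\rho},\qquad\text{so}\qquad \int_{t_0}^{t_1}\sigma^2a\,dt\le1.$$
The constants add up to
$$2.2+r^2/3+4\pi^2+6\ln r+6+O(\delta)<64.4+O(\delta),$$
which proves (18). For $b=0$ and $\gamma=0$, the same argument applies with $U=\phi$. ∎

**Corollary 1.** *Let Assumption 1 hold with $\rho(t)\to\rho_\infty>0$. In the nominal model, the funnel can be kept on $[t_0,\infty)$ with mean power at most $P$ if and only if*
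$$P\ \ge\ \sigma^2\Big(\frac{4\pi^2}{\rho_\infty^2}-1\Big).\tag{21}$$
*For $b=0$, one scheme with this power works for all $\mathcal Q$ in (6). If the inequality is strict, one scheme works for all $\mathcal Q$ and all $b$.*

**Proof.** One has $E_*(T)/T\to P_*(\rho_\infty)$. Apply Theorem 2, with $\gamma$ small for the last assertion. ∎

### C. Optimal Performance below the Threshold

Fix a constant $\rho\in(0,\pi)$, a time $t_0>0$, and a power $0<P<P_*:=P_*(\rho)$. Consider the event
$$\mathcal A_T=\Big\{\theta_t\le\rho\ \text{ for all }t\in[t_0,T],\quad\int_0^T\|S\|^2dt\le PT\Big\}.$$

**Theorem 3.** *Consider the nominal model with any law of $R_0$. Let $\kappa\in(0,1)$ solve $\kappa(1+\kappa^2)=2\sqrt{P/P_*}$. Then*
$$\lim_{T\to\infty}-\frac1T\ln\sup_{\text{schemes}}\mathbb P(\mathcal A_T)=\mathcal I(P):=\frac{P_*}8(1-\kappa^2)^2(1+\kappa^2).\tag{22}$$
*Moreover, every scheme satisfies $\mathbb P(\mathcal A_T)\le Ce^{-\mathcal I(P)T}$ for all $T>t_0$, with $C$ depending only on $\sigma$, $\rho$ and $t_0$.*

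As $P\downarrow0$, the exponent tends to $\sigma^2\lambda_\rho/2$, the escape rate of an uncorrected gyroscope. It vanishes as $P\uparrow P_*$.

**Proof.** *Upper bound on the probability.* Assume $\mathbb P(\mathcal A_T)>0$. Let $\mathbb P'=\mathbb P(\cdot\mid\mathcal A_T)$ and
$$H=\mathrm{KL}(\mathbb P'\|\mathbb P)=-\ln\mathbb P(\mathcal A_T).$$
By (E3), $(\beta,V)$ acquires a drift $(u,v)$ with $\mathbb E'\int_0^T(\|u\|^2+\|v\|^2)\le2H$. Lemma 1 applies with $s=S+v$, and
$$\|s\|^2\le\frac{\|S\|^2}{1-c}+\frac{\|v\|^2}c.$$
Combining (8) at $t_0$ with (10) gives
$$\frac{PT}{1-c}+\frac{2H}c\ge(1-c)P_*(T-t_0)-C_{t_0}.$$
Choose $c=(1-\kappa^2)/2$. Then $P=\kappa^2(1-c)^2P_*$, and
$$H\ge\mathcal I(P)T-\tfrac14(P_*t_0+C_{t_0}).$$

*Lower bound on the probability.* Take $z\in(0,\kappa)$ and define $\eta>0$ by
$$\tfrac14z^2(1+z^2)^2(1+\eta)P_*=P.$$
Send nothing and integrate the gyroscope until $t_0$. The event $\{\theta_{t_0}\le\rho/2\}$ has a positive probability independent of $T$. The sensor remains silent off this event, and the rest of the argument is conditional on it.

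Use the estimator in (11) with $k=z\sigma$ and $\gamma=0$, but with the signal
$$S=\tfrac12k(1+z^2)\nabla w_\rho(\tilde R).$$
Switch the signal off at the time $\tau$ when $J_t=\int_{t_0}^t\|\nabla w_\rho\|^2$ reaches $4\lambda_\rho(1+\eta)T$. The energy is then at most $PT$.

By (3) and (12), $w_\rho(\tilde R)$ has bounded integrated drift and bounded quadratic variation up to $\tau\wedge T$. It therefore stays finite, so $\{\tau>T\}\subseteq\mathcal A_T$ almost surely.

By Girsanov's theorem, define $\mathbb P'$ so that, on $[t_0,\tau\wedge T]$, the processes $\beta$ and $V$ have drifts
$$u=-\tfrac12\sigma(1-z^2)\hat R^\top\nabla w_\rho,\qquad v=\tfrac12k(1-z^2)\nabla w_\rho.$$
Under $\mathbb P'$, the drift of $w_\rho(\tilde R)$ is
$$\tfrac12(\sigma^2+k^2)\big(2\lambda_\rho-\tfrac12\|\nabla w_\rho\|^2\big).$$
Since $w_\rho\ge0$, it follows that $\mathbb E'J_{\tau\wedge T}\le4\lambda_\rho T+4w_\rho(\rho/2)/\sigma^2$. Markov's inequality gives
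$$\mathbb P'\{\tau>T\}\ge\frac{\eta}{1+\eta}-o(1).$$
Furthermore,
$$\ln\frac{d\mathbb P'}{d\mathbb P}=M+\tfrac12\int\big(\|u\|^2+\|v\|^2\big)\le M+\frac{P_*}8(1-z^2)^2(1+z^2)(1+\eta)T,$$
where $M$ has mean zero and variance $O(T)$ under $\mathbb P'$. Restricting to the event $\{\tau>T,\ M\le T^{2/3}\}$ yields
$$\limsup_{T\to\infty}-\frac1T\ln\mathbb P(\mathcal A_T)\le\frac{P_*}8(1-z^2)^2(1+z^2)(1+\eta).$$
Let $z\uparrow\kappa$, so that $\eta\downarrow0$. ∎

**Corollary 2.** *For any scheme in the nominal model, let $\bar\theta=\limsup_{t\to\infty}\theta_t$. Almost surely on $\{\bar\theta<\pi\}$,*
$$\liminf_{T\to\infty}\frac1T\int_0^T\|S\|^2dt\ge\sigma^2\Big(\frac{4\pi^2}{\bar\theta^2}-1\Big).$$
*In particular, almost every path on which $\tilde R\to\mathbf I_3$ uses infinite average power.*

**Proof.** Apply the Borel–Cantelli lemma to $\mathcal A_T$ along integer $T$, for all rational $t_0$, $\rho$ and $P<P_*(\rho)$. Monotonicity of the energy extends the conclusion to real $T$. ∎

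### D. Remarks on Implementation

After acquisition, the sensor of Section IV-B sends
$$S=\Big[\sigma\cot\frac\theta2-\frac{2\pi\sigma}{\rho}\cot\frac{\pi\theta}\rho-\frac{\dot\rho}{\sigma\rho}\,\theta\Big]\mathbf n,$$
where $\theta$ and $\mathbf n$ are the angle and axis of $\tilde R$. This takes the place of the logarithmic transformation in [3]. The estimator applies the received signal with the constant gain $\sigma$. It needs the covariance bound but no estimate of the covariance itself.

The sensor must respond to the current error before noise is added. Its response is unbounded near the funnel boundary, which Proposition 1 shows to be unavoidable.

## V. Numerical Illustration

The following values are evaluations of the formulas above. With the angle in degrees, the threshold is $P_*/\sigma^2=(360^\circ/\rho)^2-1$.

| Guaranteed error $\rho$ | $\uparrow180^\circ$ | $90^\circ$ | $60^\circ$ | $30^\circ$ | $10^\circ$ |
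|---|---|---|---|---|---|
| $P_*/\sigma^2$ | 3 | 15 | 35 | 143 | 1295 |

Thus no bound below $180^\circ$ can be kept forever when $P\le3\sigma^2$. For $P>3\sigma^2$, the smallest attainable steady-state value of the performance function is
$$\xi_\infty=\sin^2\frac{\pi}{\sqrt{1+P/\sigma^2}}.$$
The value $\xi_\infty=0.04$ chosen in [3], read as a bound on $\|\tilde R\|_I$, requires $P\approx242\sigma^2$. At $P=\frac{25}{256}P_*$ one has $\kappa=\frac12$, and the best escape rate is still $45/64$ of that of an uncorrected gyroscope.

## VI. Conclusion

Almost sure prescribed performance is compatible with white noise in both the gyroscope and the aiding channel, provided the error is transformed before the channel noise enters. For isotropic gyroscope noise, the necessary and sufficient power is $4\sigma^2$ times the principal Dirichlet eigenvalue of the steady-state funnel. The same information inequality gives the optimal trade-off for every smooth loss, the exact survival exponent below the threshold, and the energy of log-convex transients up to a universal constant. The exact value of that constant, the threshold for a known anisotropic covariance, and the effect of noisy or delayed feedback are not determined here.

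## Appendix A

**Proof of Lemma 1**

Laws and expectations refer to $\mathbb P'$ unless stated otherwise. Let $\dot G=G[\Omega_m]_\times$ with $G_0=\mathbf I_3$, and set $X=RG^\top$ and $\hat X=\hat RG^\top$. Then
$$dX=-\sigma X[G\circ d\beta]_\times,\qquad\tilde R=\hat XX^\top.$$
Thus $X_{t+h}$ is a function of $X_t$ and the increment path of $\beta$. When that path has law $\mathbb W$, the transition density is the heat kernel $p_h(x,x')$ of $\frac12\sigma^2\Delta$, which is symmetric.

The map $x\mapsto\hat X_tx^\top$ is a $\mathcal Y_t$-measurable isometry. Hence
$$\mathcal D_t=\mathbb E'\,\mathrm{KL}\big(\mathrm{Law}(X_t\mid\mathcal Y_t)\,\|\,m\big).$$

*Proof of (8).* Let $\nu_t$ be the law of $X_0$ propagated by $p_t$. By (E2) and data processing,
$$\mathrm{KL}\big(\mathrm{Law}(X_t,Y_{[0,t]})\,\|\,\nu_t\otimes\mathbb W\big)\le\tfrac12\mathbb E'\int_0^t\big(\|u\|^2+\|s\|^2\big).$$
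By the chain rule, the left side is at least $\mathcal D_t-\ln\sup(d\nu_t/dm)$. This proves (8) with $C_t=2\ln\max p_t$. If $X_0$ is uniform, then $\nu_t=m$.

*Entropy balance on a grid.* Divide $[t,t']$ into $2^n$ intervals of length $h$. In the rest of the proof, a subscript $j$ denotes the $j$th grid time, and $Y^{(j)}$ is the increment path of $Y$ on the following interval. Define
$$\begin{aligned}
A_j&=\mathbb E'\,\mathrm{KL}\big(\mathrm{Law}(Y^{(j)}\mid\mathcal F_j)\,\|\,\mathbb W\big),\\
F_j&=\mathbb E'\,\mathrm{KL}\big(\mathrm{Law}(X_{j+1}\mid X_j,\mathcal Y_{j+1})\,\|\,p_h(X_j,\cdot)\big),\\
B_j&=\mathbb E'\,\mathrm{KL}\big(\mathrm{Law}(X_j\mid X_{j+1},\mathcal Y_{j+1})\,\|\,p_h(X_{j+1},\cdot)\big).
\end{aligned}$$
Apply (E2) first to $Y$ and then to $(Y,\beta)$. In the second case, use the chain rule, map the increment path of $\beta$ to $X_{j+1}$, and reduce the conditioning by convexity. This gives
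$$\sum_jA_j\le\tfrac12\mathbb E'\int_t^{t'}\|s\|^2,\qquad
\sum_j(A_j+F_j)\le\tfrac12\mathbb E'\int_t^{t'}\big(\|s\|^2+\|u\|^2\big).\tag{23}$$
Fact (E1), applied to linear functions of the increment, gives
$$A_j\ge\frac1{2h}\,\mathbb E'\big\|\mathbb E'[Y_{j+1}-Y_j\mid\mathcal F_j]\big\|^2.$$
The sum of the right sides is half the squared $L^2(dt\otimes\mathbb P')$ norm of the orthogonal projection of $s$ onto adapted step processes on the grid. As $n\to\infty$, these processes become dense among the square-integrable progressive ones. Together with (23), this yields
$$\limsup_{n\to\infty}\sum_jF_j\le\tfrac12\mathbb E'\int_t^{t'}\|u\|^2.\tag{24}$$

Next, expand the mean relative entropy of $\mathrm{Law}(X_j,X_{j+1}\mid\mathcal Y_{j+1})$ with respect to the symmetric measure $p_h(x,x')\,m(dx)\,m(dx')$. The two orders of the chain rule give
$$\mathcal D_j+I(X_j;Y^{(j)}\mid\mathcal Y_j)+F_j=\mathcal D_{j+1}+B_j.$$
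The mutual information is at most $A_j$. By induction all terms are finite, and
$$\sum_jA_j\ge\mathcal D_{t'}-\mathcal D_t+\sum_j(B_j-F_j).\tag{25}$$

*The eigenfunction as a test function.* Let $f(x)=\phi_L(\hat X_jx^\top)$. This function is $\mathcal Y_j$-measurable, and its derivatives have deterministic bounds. For $\alpha\in\{c,1-c\}$, expansion of the heat semigroup gives, uniformly in $x$,
$$-\frac1\alpha\ln\int e^{-\alpha(f(x')-f(x))}p_h(x,x')\,m(dx')=\frac{\sigma^2h}2\big(\Delta f-\alpha\|\nabla f\|^2\big)(x)+O(h^2).$$
Use (E1) with $\alpha=c$ in $F_j$ and with $\alpha=1-c$ in $B_j$:
$$\begin{aligned}
\frac{F_j}c&\ge\mathbb E'\Big[f(X_j)-f(X_{j+1})+\frac{\sigma^2h}2\big(\Delta f-c\|\nabla f\|^2\big)(X_j)\Big]-O(h^2),\\
\frac{B_j}{1-c}&\ge\mathbb E'\Big[f(X_{j+1})-f(X_j)+\frac{\sigma^2h}2\big(\Delta f-(1-c)\|\nabla f\|^2\big)(X_{j+1})\Big]-O(h^2).
\end{aligned}$$
On adding these inequalities, the increments of $f$ cancel. By (4),
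$$\frac{F_j}c+\frac{B_j}{1-c}\ge\frac h2\,\mathbb E'\big[\Lambda(L)-L(\tilde R_j)\big]-e_j,\qquad
e_j=Kh\,\mathbb E'\big[h+\theta(X_{j+1}X_j^\top)\big],\tag{26}$$
with $K$ independent of $j$ and $n$. Continuity of $X$ and bounded convergence give $\sum_je_j\to0$.

Finally,
$$B_j-F_j=(1-c)\Big(\frac{F_j}c+\frac{B_j}{1-c}\Big)-\frac{F_j}c.$$
Insert this identity and (26) into (25), use (23) and (24), and let $n\to\infty$. The Riemann sums converge because $L(\tilde R)$ is bounded and càdlàg. Multiplying by two gives (9). ∎
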